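# LEARNING AN UNKNOWN CHAOTIC DYNAMICAL SYSTEM FROM OBSERVATIONS WITH ARBITRARY NOISE: THE SHARP AMPLITUDE THRESHOLD

Claude

*Autonomous unpublished manuscript*

We study the problem of learning an unknown dynamical system from one trajectory that is corrupted by an arbitrary bounded sequence. The noise may be dependent, nonstationary or itself chaotic, as long as it is unrelated to the initial state. Our main result gives an estimator that recovers the law of the centered noise-free signal whenever the noise has a smaller peak-to-peak amplitude than the signal. It applies to (a) every smooth expanding map of the circle, (b) every logistic map with an exact invariant measure and polynomial decay of correlations, and (c) every Lipschitz system with such a decay, observed through almost every measurement function. The threshold is sharp, even for exponentially $\alpha$-mixing noise. Above it, the signal is still determined up to a finite list, whose optimal size we find. The proofs show that these signals are prime with respect to the addition of independent stationary processes.

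Let $F:M\to M$ be an unknown map of a compact metric space, let $\mu$ be an invariant probability measure, and let $h:M\to\mathbb R^d$ be a measurement function. In the simplest case $M\subset\mathbb R^d$ and $h$ is the identity. An initial state $x_0$ is drawn from $\mu$, and we observe

$$y_i=h(F^i(x_0))+\varepsilon_i,\qquad i=0,\dots,n-1. \tag{1}$$

We ask what these data reveal about the system if all we know about $(\varepsilon_i)$ is that it is bounded and does not depend on $x_0$.

Steinwart and Anghel [18] showed that support vector machines learn the best forecaster of the next *observation* in this model, provided that the system and the stationary noise both have decaying correlations. They reach the next *true* state only for centered noise with independent terms. For dependent noise, the best forecaster of the next observation also forecasts the noise, and their analysis does not separate the two contributions. It is not clear that they can be separated at all. The noise may be the orbit of a second system, and then nothing in (1) says which summand is the signal.

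The goal of this work is to show that, for large classes of chaotic systems, this exchange of roles is the only obstruction. Let $w$ be the amplitude, that is, the maximum minus the minimum, of the first coordinate of the signal, and let $b$ be the corresponding amplitude of the noise. We construct an estimator, using neither $b$ nor $w$, that recovers the law of the centered signal whenever

$$b<w. \tag{2}$$

The convergence is uniform over the noise sequences, which need not be stationary, mixing or even random. If $h$ is the identity and the noise averages to zero, we also recover $F$. For $b=w$ consistent estimation is in general impossible, and for every $b>w$ it fails even for centered, exponentially $\alpha$-mixing noise. In that regime at most $1+b/w$ prime signals of amplitude $w$ or more can explain the observations.

The results we know of restrict the dependence in the noise. Lalley [10] and Lalley and Nobel [11] recover the individual states of an expansive system under independent centered noise that is bounded by a fifth of a separation threshold. Maximum likelihood estimation in parametric families with conditionally independent observations is treated in [15]. Gassiat, Le Corff and Lehéricy [5, 6] proved that deconvolution with an unknown noise law is possible for dependent signals. Their work is the closest to ours, but it rests on independence between components of the noise, which we do not have. Furstenberg's filtering theorem [4] allows dependent noise that is disjoint from the signal, but two processes of positive entropy are never disjoint.

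Our method borrows two classical ideas. The first is to study sums of independent variables through the zeros of their Laplace transforms [14]. The second comes from phase retrieval and blind image deconvolution [12, 16]: in several variables a transform is typically irreducible, so that the factors of a convolution can be told apart by their zero sheets. To use these ideas for (1), we must decide which factor is the signal and find it from finitely many data, although irreducibility is not preserved under limits. We must also prove irreducibility for *given* dynamical systems, whose finite-dimensional laws are singular and far from typical.

The paper proceeds as follows. Section 1 defines prime signals and the estimator. Section 2 contains the consistency theorem for prime signals, its sharpness and the list bound. Section 3 shows which dynamical systems are prime and draws the consequences for forecasting. Open questions are collected in Section 4, and Sections 5 and 6 contain the proofs.

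**1. Prime signals and the estimator.** Let $\mathcal P_R$ be the set of stationary laws on $([-R,R]^d)^{\mathbb Z}$, which is compact in the weak topology, and let $\mathcal P:=\bigcup_R\mathcal P_R$. We write $P*N$ for the law of the sum of two independent processes with laws $P$ and $N$. The *amplitude* $w(P)$ is the length of the smallest interval that almost surely contains the first coordinate of the process at time $0$.

A *window* is a finite set $W\subset\mathbb Z$. We put $\mathbb C^W:=(\mathbb C^d)^W$, and for $I\subset W$ we regard $\mathbb C^I$ as a coordinate subspace of $\mathbb C^W$. The Laplace transforms

$$\Phi_P^W(t):=\int\exp\Big(\sum_{i\in W}\langle t_i,x_i\rangle\Big)\,dP(x),\qquad t\in\mathbb C^W,$$

where $\langle\cdot,\cdot\rangle$ is bilinear, are entire functions. They equal $1$ at the origin, are compatible under restriction, and satisfy $\Phi^W_{P*N}=\Phi^W_P\Phi^W_N$. We say that $P$ *divides* $Q$ if $\Phi^W_Q/\Phi^W_P$ is entire for all $W$.

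DEFINITION 1.1. An entire function *splits on* a set $K$ if it is a product of two entire functions that both have a zero in $K$. A law $P\in\mathcal P$ is *prime* if $w(P)>0$ and, for every window $I$ and every compact $K\subset\mathbb C^I$, there is a window $W\supset I$ such that $\Phi_P^W$ does not split on $K$.

Restriction shows that every window containing such a $W$ has the same property. By stationarity it suffices to check the definition for $I=\{0,\dots,m-1\}$ and closed balls $K$.

Our estimator is a regularized minimum distance method. To define the distance, enumerate all vectors $t^l\in(\mathbb Q^d)^{m_l}$ of finite length, place them on the windows $\{0,\dots,m_l-1\}$, and put

$$D(P,Q):=\sum_{l\ge1}\frac{2^{-l}e^{-m_l^2}}{1+\|t^l\|_1}\,\big|\Phi_P(\mathrm i t^l)-\Phi_Q(\mathrm i t^l)\big|.$$

This metrizes weak convergence on every $\mathcal P_R$. The regularizer is

$$\Omega(P):=\sum_{m\ge1}2^{-m}\int\ln\big|\Phi_P^{\{0,\dots,m-1\}}\big|\,d\Gamma_m,$$

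where $\Gamma_m$ is the standard complex Gaussian measure on $\mathbb C^{dm}$. By Jensen's formula, $\Omega(P)$ is a weighted count of the zeros of the Laplace transforms.

For a sequence $z$, let $[z]_n\in\mathcal P$ be the law of the periodic repetition of $z_0,\dots,z_{n-1}$, shifted by a uniformly distributed time. Given the data (1), put

$$R_n:=1+3\max_{i<n}\|y_i\|_\infty,\qquad \rho_n:=\max_{i<n}y_{i,1}-\min_{i<n}y_{i,1}.$$

Let $\mathcal C_n$ be the set of pairs $(P',N')\in\mathcal P_{R_n}\times\mathcal P_{R_n}$ such that $P'$ is centered and $w(N')\le\rho_n/2$. For $\lambda_n>0$ we define

$$(\hat P_n,\hat N_n)\in\operatorname*{arg\,min}_{(P',N')\in\mathcal C_n}\ D([y]_n,P'*N')+\lambda_n\Omega(P'). \tag{3}$$

Thus the noise may account for at most half of the observed range, and subject to this we prefer the signal with the fewest zeros. The set $\mathcal C_n$ is compact because $w$ is lower semicontinuous, and the objective is continuous by Lemma 5.1. Hence a minimizer exists and can be chosen measurably.

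**2. Consistency for prime signals.** We use the hypothesis of [18] on the dynamics, and a corresponding condition on the regularization sequence.

ASSUMPTION D. The maps $F$ and $h$ are Lipschitz continuous and $\mu$ is $F$-invariant. There is a strictly positive sequence $\gamma_i\to0$ such that, for all Lipschitz $\psi,\varphi:M\to\mathbb R$,

$$\Big|\int\psi\cdot\varphi\circ F^i\,d\mu-\int\psi\,d\mu\int\varphi\,d\mu\Big|\le\kappa_{\psi,\varphi}\gamma_i,\qquad i\ge0,$$

with a finite constant $\kappa_{\psi,\varphi}$.

ASSUMPTION S. With $\delta_n:=(n^{-1}\sum_{i<n}\gamma_i)^{1/2}$, we have $\lambda_n\to0$ and $\delta_n/\lambda_n\to0$.

The choice $\lambda_n:=1/\ln(n+1)$ satisfies Assumption S for all systems with a polynomial decay of correlations.

The *signal law* $P\in\mathcal P$ is the law of the two-sided stationary extension of $(h\circ F^i)_{i\ge0}$ under $\mu$. We write $\bar h:=\int h\,d\mu$ and let $P^\circ$ be the law of the signal minus $\bar h$. Finally, $\mathcal E(B,b)$ is the set of *all* sequences in $[-B,B]^d$ whose first coordinates lie in some interval of length $b$.

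THEOREM 2.1. *Let Assumptions D and S hold and let the signal law $P$ be prime. Then for all $B<\infty$, $b<w(P)$ and $\kappa>0$ we have*

$$\lim_{n\to\infty}\ \sup_{\varepsilon\in\mathcal E(B,b)}\mu\big(x_0:\ D(\hat P_n,P^\circ)+D(\hat N_n,[\varepsilon+\bar h]_n)>\kappa\big)=0.$$

By conditioning, the theorem covers every random noise in $\mathcal E(B,b)$ that is independent of $x_0$. Only one coordinate of the noise has to satisfy (2), and the others may have any bounded size. Centering is necessary, since a constant can be moved from the signal to the noise.

The next result shows that (2) cannot be relaxed.

THEOREM 2.2. *Let $F_\pm(x):=\pm(1-2x^2)$ on $[-1,1]$, let $\mu$ be the arcsine law and let $h$ be the identity. Both systems satisfy Assumption D with $\gamma_i=2^{-i}$, and their signal laws are distinct, centered, prime and of amplitude $2$. For every $b\ge2$ there are centered stationary noise processes $\varepsilon^\pm$ with values in $[-b/2,b/2]$ such that the observations of $F_+$ under $\varepsilon^+$ and of $F_-$ under $\varepsilon^-$ have the same law. For $b>2$ these processes can be chosen with $\alpha$-mixing coefficients $O(2^{-k})$.*

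In particular, the result of [18] on forecasting the true state has no analogue for general $\alpha$-mixing noise. The ambiguity above the threshold is nevertheless finite.

THEOREM 2.3. *Let $P_1,\dots,P_L$ be distinct centered prime laws, and suppose that $P_l*N_l=Q$ for some $N_1,\dots,N_L,Q\in\mathcal P$. Then*

$$w(P_1)+\dots+w(P_L)\le w(Q).$$

If a signal of amplitude $w$ is observed in stationary noise of amplitude $b$, then $w(Q)=w+b$. Hence at most $\lfloor1+b/w\rfloor$ centered prime signals of amplitude at least $w$ are compatible with the law of the observations. Convolutions of distinct primes of equal amplitude attain this bound.

**3. Consistency for dynamical systems.** We now present three classes of systems to which Theorem 2.1 applies. The first two involve no genericity condition.

THEOREM 3.1. *Let $F$ be a $C^{1+\alpha}$ expanding map of the unit circle $M\subset\mathbb R^2$, let $\mu$ be its absolutely continuous invariant measure and let $h$ be the identity. Then the signal law is prime.*

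These systems have exponential decay of correlations [1]. They can therefore be learned under every noise whose first coordinate has amplitude less than $2$, the diameter of the circle.

A continuous map of a compact interval is *unimodal* if it is strictly increasing up to some point and strictly decreasing afterwards. An invariant measure is *exact* if $\bigcap_kF^{-k}\mathcal B$ is trivial, where $\mathcal B$ is the Borel $\sigma$-algebra.

THEOREM 3.2. *Let $F$ be unimodal, let $\mu$ be an exact invariant measure that is not a point mass, and let $h$ be the identity. Assume that, on some open interval $U$ with $\mu(U)>0$, the map $F$ is strictly concave and agrees with its least concave majorant. Then the signal law is prime.*

EXAMPLE 3.3 (*Logistic maps*). The condition on $U$ holds for every map $F(x)=rx(1-x)$. For a set of parameters of positive Lebesgue measure there is an absolutely continuous invariant measure that is exact and has exponential decay of correlations [2, 20]. Theorem 3.2 also covers singular exact measures. The condition on $U$ further holds for every $C^2$ unimodal map whose turning point is nondegenerate and lies in the support of $\mu$.

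For a general system some hypothesis is needed. Indeed, for independent scalar signals $X,V,V'$, the signal $(X,V)$ with noise $(0,V')$ cannot be distinguished from the signal $(X,V')$ with noise $(0,V)$. The next theorem says that such decompositions are exceptional in the sense of prevalence [9], the notion used for delay embeddings in [17].

THEOREM 3.4. *Let $F$ and $h$ be Lipschitz continuous and let $\mu$ be a mixing invariant measure that is not a point mass. Let $g_1,g_2,\dots$ be Lipschitz functions that span a dense subspace of $C(M)$ and have summable Lipschitz norms. If $\theta_1,\theta_2,\dots$ are independent and uniform on $[-1,1]$, then the signal law of*

$$h_\theta:=h+\Big(\sum_j\theta_jg_j,\,0,\dots,0\Big)$$

*is almost surely prime.*

No invertibility, hyperbolicity or absolute continuity is assumed, and the perturbation may be arbitrarily small. Since Assumption D implies mixing, the theorem applies to all systems considered in [18] whose measure is not a point mass.

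We now return to forecasting. Let $\tilde P_n$ and $\tilde N_n$ be obtained by adding the sample mean of the $y_i$ to $\hat P_n$ and subtracting it from $\hat N_n$. For a forecaster $f:\mathbb R^{dm}\to\mathbb R^d$ of the next true state, define

$$\mathcal R_{P,N}(f):=\iint\|x_m-f(x_0+e_0,\dots,x_{m-1}+e_{m-1})\|_2^2\,dP(x)\,dN(e).$$

COROLLARY 3.5. *In the situation of Theorem 2.1, let $M\subset\mathbb R^d$ and let $h$ be the identity. Assume that the noise is independent of $x_0$, lies in $\mathcal E(B,b)$ with $b<w(P)$, and has averages tending to $0$ in probability.*

(i) *Let $L$ be an upper bound for the Lipschitz constant of $F$, and let $\hat F_n$ minimize $\int\|x_1-f(x_0)\|_2\,d\tilde P_n$ over all $L$-Lipschitz $f:\mathbb R^d\to\mathbb R^d$. Then $\hat F_n\to F$ uniformly on the support of $\mu$, in probability.*

(ii) *Let the noise be stationary and ergodic with law $N$. Let $\mathcal F$ be a set of continuous forecasters that is compact for locally uniform convergence, such as a closed ball of a Gaussian reproducing kernel Hilbert space. If $f_n$ minimizes $\mathcal R_{\tilde P_n,\tilde N_n}$ over $\mathcal F$, then $\mathcal R_{P,N}(f_n)\to\min_{\mathcal F}\mathcal R_{P,N}$ in probability.*

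**4. Discussion.** The results above locate the noise level at which a chaotic system ceases to be learnable when nothing else is known about the noise. We mention three directions for further work.

*Rates and algorithms.* The proof of Theorem 2.1 ends with a compactness argument and gives no rate of convergence. A rate would require a quantitative form of primality. We also make no claim that (3) can be solved efficiently.

*Other systems.* We do not know whether every Anosov diffeomorphism of a surface, or every Hénon attractor, is prime in given coordinates. Theorem 3.4 covers them only after a perturbation of the measurement function.

*Larger noise with structure.* A prime law cannot divide an i.i.d. law. Otherwise every component of its zero set would depend on a single time, so that zeros on two different time axes would lie on different components in every window. By Lemma 5.1, centered prime signals therefore remain identifiable if bounded i.i.d. noise of any size is added to stationary noise that is narrower than each candidate signal. It would be interesting to treat unbounded noise in the same way.

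**5. Proofs of the results of Section 2.**

5.1. *Zeros of Laplace transforms.* We use the following standard facts; see [3, 8] for (F1) and (F4), and [13, 19] for (F2) and (F3).

(F1) The zero set $Z(f)$ of an entire function $f\not\equiv0$ on $\mathbb C^N$ has a connected complement. It is a locally finite union of irreducible hypersurfaces, its *components*, each of which has a multiplicity. Every assignment of nonnegative integer multiplicities to these components is realized by an entire function, and divisibility is decided by comparing multiplicities. On a *simple* component, one of multiplicity one, the points with $\nabla f\ne0$ form a connected manifold, and the remaining points have codimension at least two in $\mathbb C^N$. In particular, $f$ does not split on $K$ if and only if at most one component meets $K$ and any such component is simple.

(F2) If the support of a probability measure on $\mathbb R$ has a convex hull of finite length $w$, then its Laplace transform has $(w/\pi+o(1))r$ zeros in $\{|\tau|\le r\}$, counted with multiplicity.

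(F3) Two entire functions of exponential type on $\mathbb C$ with the same zeros and multiplicities differ by a factor $e^{\alpha+\beta\tau}$.

(F4) A function holomorphic on $\{t:\operatorname{Re}t\in V\}$, with $V\subset\mathbb R^N$ open and connected, extends holomorphically to the tube over the convex hull of $V$.

(F5) Let a holomorphic function on a closed disc depend continuously on a parameter in a connected set. If it never vanishes on the boundary, then its number of zeros in the disc is constant.

LEMMA 5.1. *Let $P,Q,Q'\in\mathcal P$.*

(i) *$\Omega$ is nonnegative and continuous on every $\mathcal P_R$.*

(ii) *If $P$ divides $Q$, then $w(P)\le w(Q)$ and $\Omega(P)\le\Omega(Q)$. If in addition both laws are centered and $\Omega(P)=\Omega(Q)$, then $P=Q$.*

(iii) *If $P$ is prime and divides $Q*Q'$, then it divides $Q$ or $Q'$.*

PROOF. For entire $f$ with $f(0)=1$, Jensen's formula gives

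$$\nu_f(t):=\frac1{2\pi}\int_0^{2\pi}\ln|f(e^{\mathrm i\alpha}t)|\,d\alpha=\sum_{\sigma:\,f(\sigma t)=0}\ln^+\frac1{|\sigma|}.$$

By Hurwitz's theorem, $\nu_f(t)$ is continuous in $t$, and continuous in $f$ for locally uniform convergence. If $f$ is a Laplace transform of a law in $\mathcal P_R$, then $0\le\nu_f(t)\le R\|t\|_1$, and rotation invariance gives $\int\ln|f|\,d\Gamma_m=\int\nu_f\,d\Gamma_m$. Dominated convergence yields (i).

The first inequality in (ii) follows from (F2). Write $\Phi_Q^W=\Phi_P^WG$ for $W=\{0,\dots,m-1\}$. Then $\nu_{\Phi_Q}=\nu_{\Phi_P}+\nu_G$, which gives the second. If $G(t)=0$, then $\nu_G>0$ near $2t$, and the second inequality is strict. In the case of equality the two transforms therefore have the same zeros on every complex line through the origin. If the laws are centered, the transforms also have the same value and derivative at $0$, so they coincide by (F3).

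For (iii), let $K_m$ be the closed ball of radius $m$ in $\mathbb C^{\{-m,\dots,m\}}$, and choose $W$ such that $\Phi_P^W$ does not split on $K_m$. By (F1) we can write $\Phi^W_P=GH$, where $G$ divides $\Phi^W_Q$ and $H$ divides $\Phi^W_{Q'}$. One of $G,H$ has no zero in $K_m$. Hence one of $\Phi_Q/\Phi_P$ and $\Phi_{Q'}/\Phi_P$ is holomorphic near $K_m$. The same alternative occurs for infinitely many $m$. □

5.2. *The stochastic error.* The next lemma shows that the true decomposition is nearly admissible in (3) and fits the data well, whatever the noise sequence is.

LEMMA 5.2. *Let Assumption D hold and let $b<w:=w(P)$. There is a constant $C$ such that, for all large $n$ and all $\varepsilon\in\mathcal E(B,b)$, some $N_n\in\mathcal P$ not depending on $x_0$ satisfies*

$$D(N_n,[\varepsilon+\bar h]_n)\le C\delta_n,\qquad\int D([y]_n,P^\circ*N_n)\,d\mu\le C\delta_n,\qquad\mu\big((P^\circ,N_n)\notin\mathcal C_n\big)\le C\delta_n.$$

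PROOF. Below, $C$ denotes constants that do not depend on $n$ or $\varepsilon$. By Collet's uniform boundedness argument ([18], Corollary 5.3), Assumption D holds with $\kappa_{\psi,\varphi}=C\|\psi\|_{\rm Lip}\|\varphi\|_{\rm Lip}$. Expanding the square, we obtain

$$\int\Big|\sum_{j\in T}a_j\Big(f\circ F^j-\int f\,d\mu\Big)\Big|^2d\mu\le C\|f\|_{\rm Lip}^2\,|T|\,n\delta_n^2 \tag{4}$$

for all complex Lipschitz $f$, all $T\subset\{0,\dots,n-1\}$ and all numbers $|a_j|\le1$.

For real $t$ on the window $\{0,\dots,m-1\}$, put

$$f(x):=\exp\Big(\mathrm i\sum_{i<m}\langle t_i,h(F^ix)\rangle\Big),\qquad a_j:=\exp\Big(\mathrm i\sum_{i<m}\langle t_i,\varepsilon_{j+i}\rangle\Big).$$

Then $\|f\|_{\rm Lip}\le(1+\|t\|_1)C^m$. Up to an error of at most $4m/n$, caused by the periodic repetition, the difference $\Phi_{[y]_n}(\mathrm it)-\Phi_{P*[\varepsilon]_n}(\mathrm it)$ equals $n^{-1}\sum_{j<n}a_j(f(F^jx_0)-\int f\,d\mu)$. We apply (4), use $\delta_n^2\ge\gamma_0/n$, and sum with the weights of $D$. This gives

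$$\int D([y]_n,P*[\varepsilon]_n)\,d\mu\le C\delta_n. \tag{5}$$

Now let $q:=\lceil n\delta_n\rceil$, which is less than $n/2$ for large $n$, and let $\eta:=\min\{1/2,(w-b)/4\}$. Fix a coordinate $l$ and let $[\alpha_l,\beta_l]$ be the convex hull of $h_l(\operatorname{supp}\mu)$. Let $T_l^+$ and $T_l^-$ be disjoint sets of $q$ times $i<n$ at which $\varepsilon_{i,l}$ is largest and smallest, respectively. Put

$$e_l^+:=\min_{i\in T_l^+}\varepsilon_{i,l}\ \ge\ e_l^-:=\max_{i\in T_l^-}\varepsilon_{i,l}.$$

The Lipschitz function $(h_l-\beta_l+\eta)_+$ has a positive mean. By (4) and Chebyshev's inequality, the probability that it vanishes at $F^ix_0$ for all $i\in T_l^+$ is at most $Cn\delta_n^2/q\le C\delta_n$. The same argument applies at the lower end. Outside an event of probability $C\delta_n$ we thus have, for all $l$,

$$\max_{i<n}y_{i,l}-\min_{i<n}y_{i,l}\ge\beta_l-\alpha_l-2\eta+e_l^+-e_l^-. \tag{6}$$

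Let $\varepsilon'$ be obtained from $\varepsilon$ by clipping the first coordinates to $[e_1^-,e_1^+]$, and put $N_n:=[\varepsilon'+\bar h]_n$. At most $2q$ terms are changed, which proves the first assertion. The second follows from (5), because $P*[\varepsilon]_n=P^\circ*[\varepsilon+\bar h]_n$ and convolution does not increase $D$.

Finally, $\rho_n\le w+b$ almost surely, so that $\rho_n/2\le w-2\eta$. Hence (6) yields

$$w(N_n)\le e_1^+-e_1^-\le\rho_n-w+2\eta\le\rho_n/2.$$

It also yields $\beta_l-\alpha_l\le1+2\max_i\|y_i\|_\infty$, which bounds the centered signal. Since $\varepsilon_i+\bar h$ is $y_i$ minus the centered signal, both $P^\circ$ and $N_n$ lie in $\mathcal P_{R_n}$. □

5.3. *Proofs of the theorems.*

PROOF OF THEOREM 2.1. By Lemma 5.2 and Markov's inequality, the event

$$(P^\circ,N_n)\in\mathcal C_n,\qquad D([y]_n,P^\circ*N_n)\le(\delta_n\lambda_n)^{1/2},\qquad\rho_n\le w+b$$

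has a probability tending to one, uniformly in $\varepsilon$. On this event, (3) gives

$$D([y]_n,\hat P_n*\hat N_n)+\lambda_n\Omega(\hat P_n)\le(\delta_n\lambda_n)^{1/2}+\lambda_n\Omega(P^\circ). \tag{7}$$

If the assertion fails, then along a subsequence there are noise sequences and initial states in this event for which $D(\hat P_n,P^\circ)+D(\hat N_n,N_n)$ stays away from $0$. All these laws lie in one $\mathcal P_R$, so we may assume that $\hat P_n\to P'$, $\hat N_n\to N'$ and $N_n\to N$. The law $P'$ is centered. From (7), Assumption S and Lemma 5.1(i) we obtain

$$P'*N'=P^\circ*N,\qquad\Omega(P')\le\Omega(P^\circ),\qquad w(N')\le(w+b)/2<w.$$

Centering multiplies the transforms by exponentials, so $P^\circ$ is prime. It divides $P'*N'$, and it cannot divide $N'$ because $w(N')<w$. By Lemma 5.1 it divides $P'$, and the inequality for $\Omega$ then forces $P'=P^\circ$. Cancelling $\Phi_{P^\circ}$ gives $N'=N$, a contradiction. □

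PROOF OF THEOREM 2.2. Let $(\omega_j)_{j\in\mathbb Z}$ be independent fair bits, and put

$$X_i^\pm:=\mp\cos\Big(2\pi\sum_{j\ge1}2^{-j}\omega_{i+j}\Big).$$

Then $X^\pm_{i+1}=F_\pm(X_i^\pm)$, and $X_i^\pm$ has law $\mu$. For $i\le k$, setting the bits $\omega_j$ with $j>k$ to zero changes $X_i^\pm$ by at most $2\pi2^{i-k}$ and makes it independent of $(X_j^\pm)_{j\ge k}$. This proves Assumption D. Exactness follows from Kolmogorov's zero–one law. Hence $X^+$ is prime by Theorem 3.2, and so is $X^-=-X^+$. The two laws differ because $\mathbb E(X_0^\pm)^2X_1^\pm=\mp1/4$.

For $b>2$, let $(\xi_i)$ be i.i.d. with a symmetric Lipschitz density supported in $[1-b/2,b/2-1]$. For $b=2$, let $\xi:=0$. Let $\varepsilon^\pm$ be the sum of $\xi$ and an independent copy of $X^\mp$. In both models the observations are then the sum of independent copies of $X^+$, $X^-$ and $\xi$.

It remains to bound the mixing coefficients for $b>2$. Truncate the bits after time $k$ in the definition of $(\varepsilon_i^\pm)_{i\le0}$. Conditionally on all bits, this changes the law of these variables by at most $C\sum_{i\le0}2^{i-k}$ in total variation. After the truncation they are independent of $(\varepsilon_i^\pm)_{i\ge k}$. The joint law of the past and the future is thus within $O(2^{-k})$ of a product measure in total variation. □

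PROOF OF THEOREM 2.3. By Lemma 5.1(ii), two distinct centered laws cannot divide each other. Hence, given $r>0$, there are a window $I\ni0$ and a closed ball $K\subset\mathbb C^I$ about the origin, of radius at least $r$, with two properties: every $\Phi^I_{P_l}$ has a zero in $K$, and no quotient $\Phi^I_{P_j}/\Phi^I_{P_l}$ with $j\ne l$ is holomorphic and free of zeros near $K$.

Choose $W$ such that no $\Phi^W_{P_l}$ splits on $K$. Write $\Phi^W_{P_l}=G_lH_l$, where $Z(G_l)$ is a single simple component and $H_l$ has no zero in $K$. The components $Z(G_l)$ are distinct by the choice of $K$, and each of them lies in $Z(\Phi_Q^W)$. Therefore $G_1\cdots G_L$ divides $\Phi^W_Q$. On the axis belonging to the first coordinate at time $0$, the function $\Phi_Q$ consequently has at least as many zeros of modulus at most $r$ as all the $\Phi_{P_l}$ together. Let $r\to\infty$ and apply (F2). □

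**6. Proofs of the results of Section 3.** In this section $X=(X_i)_{i\in\mathbb Z}$ is the signal, $\Phi^W:=\Phi^W_P$ and $I:=\{0,\dots,m-1\}$. We write $K_r$ for the closed ball of radius $r$ in $\mathbb C^I$.

6.1. *Tilting the future.* The proofs of Theorems 3.1 and 3.2 use the same idea. An exponential tilt of a distant future state barely changes the law on $I$, so a factorization of $\Phi^W$ survives it. A strong tilt fixes that state, and the transform degenerates to a finite sum over preimages, whose factors we can determine. The passage to the limit rests on the following lemma, which is proved in the Appendix.

LEMMA 6.1. *Let $f_n\to f\not\equiv0$ be a locally uniformly convergent sequence of entire functions and let $K$ be compact. If all $f_n$ split on $K$, then so does $f$.*

For real $\xi\in\mathbb C^W$, the function $\Phi_\xi:=\Phi^W(\xi+\cdot)/\Phi^W(\xi)$ is the Laplace transform of the law tilted by $\exp(\sum_i\langle\xi_i,X_i\rangle)$.

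LEMMA 6.2. *For every $I$ and $r>0$ there is an $\eta>0$ with the following property. Let $W\supset I$, and let $\mathcal T\ni0$ be a connected set of real vectors in $\mathbb C^W$ such that $|\Phi_\xi-\Phi^I|\le\eta$ on $K_{r+1}$ for all $\xi\in\mathcal T$. If some locally uniform limit of functions $\Phi_\xi$, $\xi\in\mathcal T$, does not split on $K_{r+1}$, then $\Phi^W$ does not split on $K_r$.*

PROOF. For every unit vector $v\in\mathbb C^I$ there is an $r'\in(r,r+1)$ such that $\Phi^I(\sigma v)\neq0$ for $|\sigma|=r'$. By compactness of the sphere, we can choose these radii so that $|\Phi^I(\sigma v)|>\eta$ on the circles, with one $\eta>0$.

Suppose that $\Phi^W=GH$, where both factors have a zero in $K_r$. Let $v$ be the direction of such a zero of $G$. For $\xi\in\mathcal T$ the function $\Phi_\xi(\sigma v)$, and hence $G(\xi+\sigma v)$, has no zero on $|\sigma|=r'$. By (F5), $G(\xi+\cdot)$ has a zero in $K_{r+1}$. The same holds for $H$. Thus all $\Phi_\xi$ with $\xi\in\mathcal T$ split on $K_{r+1}$, and Lemma 6.1 applies. □

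The next lemma describes what happens when two families of preimages are joined.

LEMMA 6.3. *Let $u,v\not\equiv0$ be entire functions of $s$ with only simple components, and let $f(s,\sigma):=u(s)+e^\sigma v(s)$. Then all components of $Z(f)$ are simple. Each is either "old," that is, the product of $\mathbb C$ with a common component of $Z(u)$ and $Z(v)$, or "new," that is, the closure of a connected component of*

$$\Sigma^\circ:=\{(s,\sigma):\ u(s)v(s)\ne0,\ e^\sigma=-u(s)/v(s)\}.$$

*If $Z(u)\ne Z(v)$, then there is exactly one new component.*

PROOF. We have $Z(f)=\Sigma^\circ\cup(\{u=v=0\}\times\mathbb C)$, which gives the two types. On $\Sigma^\circ$ we have $\partial_\sigma f\ne0$. At a point with $\nabla u\ne0$, the gradient $\nabla u+e^\sigma\nabla v$ vanishes for at most one value of $e^\sigma$. Hence all components are simple.

The set $\Sigma^\circ$ is a covering of the connected set $\{uv\neq0\}$, and its fibers are cosets of $2\pi\mathrm i\mathbb Z$. A small loop around a component that belongs to only one of $Z(u)$ and $Z(v)$ changes $\sigma$ by $\pm2\pi\mathrm i$. If such a component exists, $\Sigma^\circ$ is therefore connected. □

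6.2. *Expanding maps of the circle.* Two finite subsets of the circle *interlace* if they are disjoint and every open arc between consecutive points of one set contains exactly one point of the other.

LEMMA 6.4. *Let $A$ and $A'$ be interlacing subsets of the unit circle with at least two points each. Let*

$$u(s)=\sum_{q\in A}c_qe^{\langle s,q\rangle},\qquad v(s)=\sum_{q\in A'}c'_qe^{\langle s,q\rangle},\qquad s\in\mathbb C^2,$$

*have nonzero coefficients. If an entire function $G$ divides both $u$ and $v$, or if $G^2$ divides $u$, then $G$ has no zeros.*

PROOF. For a unit vector $\omega\in\mathbb R^2$, the maximum of $\langle\omega,q\rangle$ over $A$ is attained at no more than two points. It is attained at two exactly when $\omega$ is the midpoint of an arc between consecutive points of $A$. By compactness, all but the two largest values of $\langle\omega,q\rangle$ lie below the maximum by a fixed positive amount.

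Let $u(s)=0$ with $\operatorname{Re}s=R\omega$ and $R$ large. Then two terms of $u$, belonging to points $q$ and $q'$, nearly cancel, and the others are exponentially smaller. Hence $\omega$ tends to the set of midpoints as $R\to\infty$. Moreover, the gradient of $e^{-\langle s,q\rangle}u(s)$ at this zero is $-c_q(q'-q)+o(1)$, so $\nabla u(s)\ne0$.

Arcs with the same midpoint are nested, so interlacing sets have no midpoint in common. In both cases of the lemma the zeros of $G$ therefore have bounded real parts. Thus $1/G$ is holomorphic on the tube over the exterior of a disc, and by (F4) it is entire. □

PROOF OF THEOREM 3.1. We use the following classical facts [1]. The measure $\mu$ has full support. Given $X_k=z$, every backward path of length $k$ from $z$ has a positive probability, which depends continuously on $z$. For continuous $f$, the functions $\mathbb E[f(X_0)\mid X_k=z]$ converge to $\int f\,d\mu$ uniformly in $z$.

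Fix $I$ and $r$, and take $\eta$ from Lemma 6.2. The functions $\exp(\sum_{i\in I}\langle t_i,F^ix\rangle)$ with $t\in K_{r+1}$ form a compact subset of $C(M)$. Hence there is a $k>m$ such that their conditional expectations given $X_{k-1}$ are uniformly within $\eta$ of $\Phi^I(t)$. Let $W:=\{0,\dots,k\}$, and let $\mathcal T$ consist of all real vectors supported on the times $k-1$ and $k$. Such tilts are functions of $X_{k-1}$, so the closeness condition of Lemma 6.2 holds.

Fix $z\in M$, two consecutive preimages $p,p'$ of $z$, and the midpoint $\omega$ of an arc between them that contains no other preimage. Take $\xi_k=Rz$ and $\xi_{k-1}=R'\omega$, and let first $R$ and then $R'$ tend to infinity. The first limit conditions on $X_k=z$, and the second on $X_{k-1}\in\{p,p'\}$. Hence the closure of $\{\Phi_\xi:\xi\in\mathcal T\}$ contains

$$f=e^{\langle t_k,z\rangle+\langle t_{k-1},p\rangle}\big(u+e^{\langle t_{k-1},p'-p\rangle}v\big).$$

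Here $u$ and $v$ are exponential sums in $t_0,\dots,t_{k-2}$, with positive coefficients, over the backward paths from $p$ and $p'$.

A path is determined by its point at time $0$. For any fixed $t_1,\dots,t_{k-2}$, the functions $u$ and $v$ of $t_0$ therefore have the form required in Lemma 6.4, with $A=F^{-(k-1)}(p)$ and $A'=F^{-(k-1)}(p')$. These sets interlace because $F^{k-1}$ is a covering map. Consequently, a common factor of $u$ and $v$, or a repeated factor of one of them, has no zero on any such slice, and hence no zero at all.

Thus $u$ and $v$ have only simple components and no common one, and $Z(u)\neq\emptyset$ by (F2). By Lemma 6.3, $Z(f)$ is a single simple component. So $f$ does not split on any set, and Lemma 6.2 completes the proof. □

6.3. *Unimodal maps.* If a point $x$ has two preimages under a unimodal map, let $g(x)>0$ be their distance. The function $g$ is strictly decreasing, and hence injective.

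Fix $k\ge m$, $l\ge1$ and a point $z$. A *tree* is a nonempty set of paths $(x_{-l},\dots,x_k)$ with $F(x_i)=x_{i+1}$ and $x_k=z$. A *fork at time $i$* is a point $x$ such that two paths with $x_i=x$ differ at time $i-1$. Since $x_i$ determines the later part of a path, different branches of a tree occupy different points at each time. The *top fork* of a tree with more than one path is the fork at the latest time.

LEMMA 6.5. *Let $u=\sum c_x\exp(\sum_it_ix_i)$ be a sum over a tree, with positive coefficients. If the tree has a fork at some time $i_0\le0$, then $u$ does not split on $\mathbb C^I$.*

PROOF. Up to a factor without zeros, the sum over the paths through a fork $x$ at time $i$ is

$$u_x=u'+e^{g(x)t_{i-1}}u'',$$

where $u'$ and $u''$ are the sums over the two subtrees and depend only on the $t_j$ with $j<i-1$. By Lemma 6.3 and induction, all these sums have only simple components. The new components of $u_x$ depend on $t_{i-1}$ and on no later variable. There are two cases.

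(a) Exactly two paths pass through $x$. Then the new components are hyperplanes. Each of them meets every line parallel to the $t_{i-1}$-axis once.

(b) At least three paths pass through $x$. We claim that $Z(u')\ne Z(u'')$. Otherwise (F3), applied on lines through the origin, shows that $u'/u''$ is the exponential of an affine function. The exponents of $u'$ are then a translate of those of $u''$. Hence both subtrees have top forks, at the same time and with the same value of $g$. These forks are different points, which contradicts the injectivity of $g$. By Lemma 6.3 there is thus exactly one new component. It meets a generic line parallel to the $t_{i-1}$-axis in a coset of $(2\pi\mathrm i/g(x))\mathbb Z$.

Now let $\Sigma$ be a component of $Z(u)$ that is not new at the top fork. Then it is a component for both subtrees. Since the sum over a single path has no zeros, induction shows that every path passes through a fork at which $\Sigma$ is new, and that there are at least two such forks. They all occur at the same time $i$, because $t_{i-1}$ is the latest variable on which $\Sigma$ depends.

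Consider the intersection of $\Sigma$ with a generic line parallel to the $t_{i-1}$-axis. Since $g$ is injective, none of these forks can be of type (b). Hence the tree has no fork earlier than $i$, so $i\le i_0\le0$, and the equation of the hyperplane $\Sigma$ involves only negative times. As $0\notin\Sigma$, it does not meet $\mathbb C^I$.

If the top fork is of type (a), then it is the only fork, and its hyperplanes miss $\mathbb C^I$ for the same reason. If it is of type (b), then only its one new component can meet $\mathbb C^I$. □

PROOF OF THEOREM 3.2. Given $X_k=z$, the law of $(X_{-l},\dots,X_k)$ is supported by a tree. We first show that, for almost every $z$, this tree has a fork at a time $i_0\le0$ when $l$ is large.

Let $E$ be the set of $x$ for which the law of $X_{-1}$ given $X_0=x$ has two atoms. If $\mu(E)=0$, then $X_0$ is almost surely a function of $X_j$ for every $j\ge0$. This contradicts exactness, since $\mu$ is not a point mass. By ergodicity, almost surely $X_{i_0}\in E$ for some $i_0\le0$. The later states are functions of $X_{i_0}$, so conditioning on them does not change the law of $X_{i_0-1}$. Hence $X_{i_0}$ is almost surely a fork.

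Fix $I$ and $r$, take $\eta$ from Lemma 6.2, and put

$$e_k(x):=\sup_{t\in K_{r+1}}\Big|\mathbb E\big[e^{\sum_{i\in I}t_iX_i}\mid X_k=x\big]-\Phi^I(t)\Big|.$$

Exactness, the reverse martingale theorem and equicontinuity in $t$ give $\int e_k\,d\mu\to0$. Let $e_k^*(x)$ be the supremum of the $\mu$-averages of $e_k$ over intervals containing $x$.

For every finite measure on the line, this maximal operator is of weak type $(1,1)$; see [7]. Consequently $e_k^*\to0$ almost everywhere along a subsequence. The same inequality shows that the averages of an integrable function over intervals shrinking to $x$ converge to its value at almost every $x$. We can therefore fix a $z\in U\cap\operatorname{supp}\mu$ with the following properties:

- $\liminf_ke_k^*(z)=0$;
- the statement on forks holds at $z$ for all $k$;
- the averages converge at $z$ for each of the countably many functions $x\mapsto\mathbb E[\exp(\sum_{i=-l}^{k-1}t_iX_i)\mid X_k=x]$, where $t$ has rational real and imaginary parts.

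Let $\alpha$ be the slope of a supporting line of the concave majorant at $z$, and put $q(x):=F(z)+\alpha(x-z)-F(x)$. Then $q$ is nonnegative, vanishes only at $z$, and is convex on $U$. Hence there is a $c_0>0$ such that $\{q<c\}$ is an interval containing $z$ for all $0<c\le c_0$.

Let $\mathcal T$ be the ray of vectors with $\xi_k=-R\alpha$ and $\xi_{k+1}=R$, where $R\ge0$, and all other entries zero. The corresponding tilt is proportional to

$$e^{-Rq(X_k)}=\int_0^\infty Re^{-Rc}\,\mathbf 1\{q(X_k)<c\}\,dc,\qquad R>0.$$

The tilted law of $X_k$ is thus a mixture of the laws $\mu(\,\cdot\mid q<c)$. It follows that, on $K_{r+1}$,

$$|\Phi_\xi-\Phi^I|\le\max\Big\{e_k^*(z),\ \frac{\int e_k\,d\mu}{\mu(q<c_0)}\Big\},\qquad\xi\in\mathcal T.$$

Choose $k\ge m$ such that the right-hand side is at most $\eta$. Then choose $l$ such that the tree of $z$ has a fork at a time $i_0\le0$, and put $W:=\{-l,\dots,k+1\}$.

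As $R\to\infty$, the mixture concentrates on small values of $c$. By the choice of $z$ and Vitali's theorem, $\Phi_\xi$ converges locally uniformly to $e^{t_{k+1}F(z)}u$, where $u$ is a sum over this tree with positive coefficients. Lemmas 6.5 and 6.2 show that $\Phi^W$ does not split on $K_r$. □

6.4. *Generic measurement functions.* For a window $W$ with smallest element $i_0$, let $V^W\subset\mathbb C^W$ be the open cone in which $|t_{i_0,1}|$ exceeds the sum of the moduli of all other coordinates.

LEMMA 6.6. *In the situation of Theorem 3.4, the following holds for almost every $\theta$ and all $W$. The functions $\Phi^W$ and $\nabla\Phi^W$ have no common zero in $V^W$, and all components of $Z(\Phi^W)$ are simple.*

PROOF. We may assume that $i_0=0$. Put $E(x):=\exp(\sum_{i\in W}\langle t_i,h_\theta(F^ix)\rangle)$. Then

$$\partial_{\theta_j}\Phi^W(t)=\int g_j\,d\nu,\qquad\nu:=\sum_{i\in W}t_{i,1}(F^i)_*(E\mu).$$

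For $t\in V^W$, the total variation of $\nu$ is at least $(|t_{0,1}|-\sum_{i>0}|t_{i,1}|)\int|E|\,d\mu>0$. Since the $g_j$ span a dense subspace, $\partial_{\theta_j}\Phi^W(t)\ne0$ for some $j$.

For the first assertion it therefore suffices to show that, for each $j$, the $\sigma$-compact set

$$\{\theta:\ \Phi^W(t)=0,\ \nabla_t\Phi^W(t)=0\text{ and }\partial_{\theta_j}\Phi^W(t)\ne0\text{ for some }t\}$$

is null. Fix all parameters except $\theta_j$, and let $\theta_j$ be complex. The set $\{\Phi^W=0,\ \partial_{\theta_j}\Phi^W\ne0\}$ is covered by countably many holomorphic graphs $\theta_j=\zeta(t)$, and on these $\nabla_t\Phi^W=0$ means $\nabla\zeta=0$. A holomorphic function is constant on each irreducible component of its critical set, so it has only countably many critical values. Fubini's theorem shows that the set is null.

For the second assertion it remains to show that every component $Z(G)$ meets $V^W$. Write $t=(\tau,t')$ with $\tau=t_{0,1}$. If $Z(G)$ misses the cone, then all zeros of $G(\cdot,t')$ satisfy $|\tau|\le\|t'\|_1$. By (F5) their number does not depend on $t'$. It is zero for $t'=0$, because $G(0)\ne0$. Hence $Z(G)$ is empty, a contradiction. □

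PROOF OF THEOREM 3.4. Some $g_j$ is not constant on $\operatorname{supp}\mu$, so $w(P)>0$ almost surely. Fix a $\theta$ for which this holds and for which Lemma 6.6 holds both for $h_\theta$ and for its first coordinate. The Laplace transform $\varphi$ of $X_{0,1}$ then has only simple zeros, and by (F2) it has infinitely many.

Let $\Sigma_1,\dots,\Sigma_L$ be the components of $Z(\Phi^I)$ that meet $K_r$, and choose $t^l\in\Sigma_l$ with $\nabla\Phi^I(t^l)\ne0$. Choose a zero $\tau_0$ of $\varphi$ with $|\tau_0|>\max_l\|t^l\|_1$. Put $W_k:=\{-k\}\cup I$, and write $(\tau,t)$ for the point of $\mathbb C^{W_k}$ that equals $(\tau,0,\dots,0)$ at time $-k$ and $t$ on $I$. Mixing gives

$$\Phi^{W_k}(\tau,t)\to\varphi(\tau)\Phi^I(t)\qquad\text{locally uniformly as }k\to\infty. \tag{8}$$

The point $(\tau_0,0)$ lies on exactly one component of $Z(\Phi^{W_k})$, which is simple. Write $\Phi^{W_k}=GH$, where $Z(G)$ is this component and $H(\tau_0,0)\ne0$. We claim that $G(0,t^l)=0$ for all $l$ if $k$ is large.

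Fix $l$. Choose a small closed disc $\Delta$ about $\tau_0$, and a small closed disc $\Delta'$ about $t^l$ in a complex line transversal to $\Sigma_l$. We require that $\Delta\times\Delta'\subset V^{W_k}$, and that $\varphi$ and $\Phi^I$ vanish in these discs only at their centers. Let $S\subset\mathbb C\setminus Z(\varphi)$ be a compact connected set containing $0$ and $\partial\Delta$. Let $S'\subset\mathbb C^I\setminus Z(\Phi^I)$ be a compact connected set containing $0$ and $\partial\Delta'$. None of these choices depends on $k$. By (8), for large $k$ the function $\Phi^{W_k}$ has no zero on $\partial\Delta\times S'$ or on $S\times\partial\Delta'$.

At $t=0$, the function $G(\cdot,t)$ has one zero in $\Delta$ and $H(\cdot,t)$ has none. By (F5), the same holds for all $t\in\partial\Delta'$. Now suppose that $G(0,t^l)\ne0$. At $\tau=0$, the function $H(\tau,\cdot)$ then has one zero in $\Delta'$ and $G(\tau,\cdot)$ has none. By (F5), the same holds for all $\tau\in\partial\Delta$.

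In particular, $G$ has no zero on $\partial\Delta\times\Delta'$, and $H$ has none on $\Delta\times\partial\Delta'$. Applying (F5) once more, we find that $G(\cdot,t)$ has exactly one zero $\alpha(t)\in\Delta$ for every $t\in\Delta'$, and that $H(\tau,\cdot)$ has exactly one zero $\beta(\tau)\in\Delta'$ for every $\tau\in\Delta$. Both maps are continuous, so $\alpha\circ\beta$ has a fixed point by Brouwer's theorem. This gives a common zero of $G$ and $H$ in $V^{W_k}$. There $\nabla\Phi^{W_k}$ vanishes, contrary to Lemma 6.6. The claim is proved.

The zero sets of $G$ and $H$ in $\mathbb C^I$ are unions of components of $Z(\Phi^I)$. They share none, since all these components are simple. By the claim, $\Sigma_1,\dots,\Sigma_L$ belong to $G$. Hence $H$ has no zero in $K_r$, and $\Phi^{W_k}$ does not split on $K_r$. □

PROOF OF COROLLARY 3.5. By (4) the sample mean tends to $\bar h$ in probability. Theorem 2.1 then shows that $\tilde P_n\to P$ and $D(\tilde N_n,[\varepsilon]_n)\to0$ in probability, within a fixed $\mathcal P_R$. Passing to subsequences, we may assume that the convergence is almost sure.

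For (i), Kirszbraun's theorem provides an $L$-Lipschitz extension of $F$ to $\mathbb R^d$. Its objective value tends to $0$, and hence so does that of $\hat F_n$. The maps $\hat F_n$ are therefore locally bounded and equicontinuous. Every locally uniform limit point $f$ satisfies $\int\|F-f\|_2\,d\mu=0$, so it agrees with $F$ on $\operatorname{supp}\mu$.

For (ii), the ergodic theorem gives $[\varepsilon]_n\to N$, and thus $\tilde P_n\otimes\tilde N_n\to P\otimes N$ weakly. By compactness of $\mathcal F$, the risks converge uniformly on $\mathcal F$. □

## APPENDIX: PROOF OF LEMMA 6.1

Write $f_n=G_nH_n$, where both factors have a zero in $K$. Passing to a subsequence, we may assume that zeros of $G_n$ converge to some $p\in K$. Suppose that $f$ does not split on $K$. Then exactly one component $\Sigma$ of $Z(f)$ meets $K$, it is simple, and $Z(f)=\Sigma$ near $K$. By (F1), the set $\Sigma^*:=\{z\in\Sigma:\nabla f(z)\ne0\}$ is a connected manifold.

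We first move the limit of the zeros into $\Sigma^*$. Choose a small disc $\Delta$ about $p$ in a complex line, such that $f$ has no zero on $\partial\Delta$. For all small vectors $v$ and all large $n$, the function $f_n$ has no zero on $\partial\Delta+v$. For large $n$ one of the discs $\Delta+v$ contains a zero of $G_n$, so by (F5) all of them do. Since $\Sigma\setminus\Sigma^*$ has codimension at least two, we can fix a $v$ for which $\Delta+v$ misses this set. Along a further subsequence, zeros of $G_n$ then converge to a point $p'\in\Sigma^*$. In the same way, zeros of $H_n$ converge to a point $q'\in\Sigma^*$.

Join $p'$ and $q'$ by a path in $\Sigma^*$. By the implicit function theorem, we can cover the path by a finite chain of small polydiscs, in suitable affine coordinates, with the following property for all large $n$. In each polydisc $Z(f_n)$ is a connected graph on which $\nabla f_n\ne0$, and consecutive graphs intersect. The union of these graphs is connected and contains a zero of $G_n$ as well as a zero of $H_n$. It is covered by the closed sets $Z(G_n)$ and $Z(H_n)$, so it contains a common zero of $G_n$ and $H_n$. At this point $\nabla f_n=0$, a contradiction. □
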